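# Below the Memory Threshold for Linear Convergence, Random-Batch AUC Algorithms on Categorical Data Can Only Count

Claude

*Autonomous unpublished manuscript*

Natole, Ying and Lyu optimize the square-loss surrogate of the area under the ROC curve (AUC) at a linear rate from random batches, by storing one dual variable per example. We determine what can be done with less memory. Suppose that the $n$ examples are listed in random order and take values in a fixed finite set, each with frequency bounded away from zero. An algorithm sees $T$ independent uniform batches of size $m<n$, with their indices, and keeps $S$ bits between batches. Put $\Gamma=mT/(n-m)$. If $\Gamma\ge1$ and $\Gamma(S+\log n)=o(n)$, we prove that its output can be simulated, with vanishing total variation error, from the number of times each value was drawn. For integer features, the regularized square loss, and known class sizes and means, we obtain the asymptotically exact local minimax error $V/(n\Gamma)$, with $V$ explicit. For runs of at least $16\ln n$ epochs the threshold is sharp up to a constant: $O(n/\Gamma+\log n)$ bits then suffice to find the exact minimizer with high probability.

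**Keywords:** AUC maximization, linear convergence, memory lower bounds, random-query model, asymptotic sufficiency

## 1. INTRODUCTION

AUC measures how often a scoring function ranks a positive example above a negative one. Its surrogate objectives are sums over pairs, which complicates stochastic optimization. For the square loss, Ying et al. [2] removed the pairs through a saddle point formulation. Their online method stores $O(d)$ numbers in dimension $d$ and converges sublinearly.

Natole et al. [1] obtained linear convergence when the distribution is uniform on $n$ examples. Their method, SPDAM, also reads uniformly random batches, but it has three additional resources. It knows the class sizes and class means in advance, it may use large batches, and it keeps $n$ dual variables addressed by the indices of the examples. It is natural to ask how much of the gain survives when the first two resources are kept and the memory is reduced.

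In this work, we answer this question for randomly ordered data over a fixed finite alphabet, with frequencies bounded away from zero and $\Gamma=mT/(n-m)\ge1$. When $S+\log n=o(n/\Gamma)$, every algorithm is asymptotically a post-processing of the pooled counts of the values drawn. No loss function appears in this statement. It therefore applies to the square, hinge and logistic losses and to AUC itself. For the square loss we compute the optimal error with its leading constant. We also give an algorithm that converges linearly with $O(n/\Gamma+\log n)$ bits, once the run lasts logarithmically many epochs.

Section 2 reviews earlier results. Section 3 defines the model and turns it into a communication problem. Section 4 states and proves the main theorems, Section 5 works out two examples, and Section 6 lists open questions.

## 2. RELATED WORK

SPDAM adapts the primal-dual coordinate method of Zhang and Xiao [3]. The standard lower bounds for finite sums restrict the oracle and leave memory free [4]. Memory–query trade-offs for convex optimization, such as [7], come from high dimension. Our results already apply in dimension one.

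Arjevani [5] showed that high accuracy needs $\Omega(n^2)$ samples if the indices are hidden. Arjevani et al. [6] nearly matched this by rounding pooled counts. Our algorithms do see the indices, and we prove that they cannot exploit them below the memory threshold.

The closest results concern the random-query model of Raz and Zhan [8], which is our model with bits as data and $m=1$. They proved $T(S+\log n)=\Omega(n^2)$ for zero-error computation of XOR and Majority. Dinur [9] proved $TS=\tilde\Omega(n^2)$ with bounded error, by a reduction from communication complexity, as well as a general bound in terms of total influence. These results show that certain functions are hard. Ours identifies the limiting statistical experiment, for every batch size, and so gives exact constants for approximate problems too.

Gap-Hamming and gap-majority bounds [10–13] are related in spirit. Our communication problem differs in having an unbounded number of players whose views overlap heavily.

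We borrow the pinning argument of Montanari [14] and of Raghavendra and Tan [15]. We also use the equality case of the Cramér–Rao inequality, and Le Cam's device of a discretized preliminary estimate [16]. The upper bound refines window-by-window coupon collection (see [8]) with the standard path count of last-passage percolation. The main new step is the cancellation in Lemma 4.3.

## 3. PROBLEM STATEMENT

Fix a set $\mathcal Z\subset\mathbb R^d\times\{-1,+1\}$ of $k$ possible examples $z=(x,y)$, containing both labels. The *histogram* $h$ of a data set $z_1,\dots,z_n$ records how often each value occurs. Under $\mathbb E_h$, the data set is a uniformly random ordering with histogram $h$. This is the conditional law of an i.i.d. sample given its histogram.

### 3.1. AUC Optimization From Random Batches

For a distribution $\rho$ on $\mathcal Z$ and a fixed $\lambda>0$, let

$$f_\rho(\mathbf w)=\mathbb E\big[(1-\mathbf w^\top(x-x'))^2\mid y=1,\ y'=-1\big]+\frac\lambda2\|\mathbf w\|^2 .$$

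The objective in [1] is $f_{h/n}$. Write $p_\pm$ for the class probabilities and $\mathbf m_\pm$ for the class means. Following [1], put $\mathbf b=\mathbf m_--\mathbf m_+$ and $\bar x=(x-\mathbf m_y)/\sqrt{2p_y}$. Set

$$\mathbf A_\rho=2\,\mathbb E_\rho[\bar x\bar x^\top]+\mathbf b\mathbf b^\top+\tfrac\lambda2\mathbf I,\qquad \mathbf w_\rho=-\mathbf A_\rho^{-1}\mathbf b. \tag{1}$$

Expanding the square gives

$$f_\rho(\mathbf w)-\min f_\rho=(\mathbf w-\mathbf w_\rho)^\top\mathbf A_\rho(\mathbf w-\mathbf w_\rho). \tag{2}$$

An *$S$-bit algorithm* has at most $2^S$ states. At iteration $t\le T$ it receives $\{(i,z_i):i\in I_t\}$, where the $I_t$ are independent uniform subsets of $\{1,\dots,n\}$ of size $m$, with $1\le m<n$. It updates its state by an arbitrary randomized rule, which may depend on $t$. Computation within an iteration is unrestricted. The output is a randomized function of the final state.

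The *pooled count* $G_z$ is the total number of occurrences of $z$ in the $T$ batches. Define

$$\Gamma=\frac{mT}{n-m},\qquad \Delta=\sqrt{n\Gamma}\,\Big(\frac G{mT}-\frac hn\Big).$$

For $m\le n/2$, $\Gamma$ is within a factor two of the number of epochs $mT/n$. The hypergeometric moment formulas give, for every ordering of the data,

$$\mathbb E\Delta=0,\qquad \operatorname{Cov}\Delta=\frac n{n-1}\Big(\frac{\operatorname{diag}h}{n}-\frac{hh^\top}{n^2}\Big). \tag{3}$$

Asymptotic statements refer to arbitrary sequences of parameters and algorithms with $n\to\infty$. The low-memory regime is

$$\Gamma\ge1,\qquad \Gamma(S+\log_2 n)=o(n). \tag{4}$$

### 3.2. Representation as an Erasure Protocol

An *erasure protocol* has an input $\xi\in\{0,1\}^N$ and $R$ players. Let $X_{ti}$ be independent bits with $\Pr(X_{ti}=1)=\bar q=1-q$. Player $t$ sees $\xi$ with the coordinates $\{i:X_{ti}=1\}$ erased. The player reads all earlier messages and sends a privately randomized message. The transcript $\Pi$ lies in a product of finite message sets, and this product has size at most $e^C$.

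**Proposition 3.1.** *Assume (4). Fix two values in $\mathcal Z$, a set of $N=\Omega(n)$ positions that hold these values, and the examples at all other positions. The data set is then described by some $\xi\in\{0,1\}^N$. For every $S$-bit algorithm there is an erasure protocol with*

$$Rq/\bar q\le(1+o(1))\Gamma,\qquad 1\le C=o(Nq^2\bar q), \tag{5}$$

*whose last message has the law of the pair (final state, $G$), up to a total variation error that decays faster than any power of $n$, uniformly in $\xi$.*

*Proof:* For large $n$ we have $mT\le n\Gamma\le n^2$, so the state and the running counts fit in $S'=S+k\log_2(n^2+1)$ bits. Put $\zeta=(\Gamma S'/n)^{1/4}=o(1)$ and define

$$g=\max\{1,\lfloor\zeta n/m\rfloor\},\quad m'=gm,\quad R=\lceil T/g\rceil,\quad \frac q{\bar q}=\frac{(1+\zeta)m'}{n-m'}.$$

If $g=1$, then $Rq/\bar q=(1+\zeta)\Gamma$. Otherwise $m'\le\zeta n$ and $Rq/\bar q\le\frac{1+\zeta}{1-\zeta}(\Gamma+\zeta)$. In both cases $q\ge m'/n\ge\zeta/2$. Taking $C=RS'$ gives

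$$\frac{C}{Nq^2\bar q}=O\Big(\frac{\Gamma S'}{nq^3}\Big)=O(\zeta),$$

which proves (5).

Each player privately includes each fixed position with probability $q$. It then holds a Bernoulli$(q)$ subset of all $n$ examples. Suppose this subset has at least $m'$ elements. The player draws $g$ independent uniform $m$-subsets of $\{1,\dots,n\}$ and maps their union into its subset by a uniform injection. By symmetry, the images are $g$ independent uniform batches. The player runs the next $g$ iterations, or all remaining ones, and sends the state and counts. If the subset is too small, it sends an arbitrary message.

To bound the chance of this failure, put $v=nq\bar q$. We have $qn-m'=\zeta m'\bar q\ge\zeta v/2$. Also $\zeta/2\le q/\bar q\le2\Gamma$, so $v\ge\zeta n/(8\Gamma)$. Bernstein's inequality bounds the failure probability of one player by $e^{-\zeta^2v/10}\le e^{-S'/(80\zeta)}$. Since $S'\ge\ln n$ and $R\le n^2$, a union bound finishes the proof. ∎

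## 4. THE MEMORY THRESHOLD FOR AUC MAXIMIZATION

The main result is the following simulation theorem.

**Theorem 4.1.** *For all $k$ and $\alpha,\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $\Gamma\ge1$ and $\Gamma(S+\log_2n)\le\delta n$. For every $S$-bit algorithm there is a randomized map $\mathcal K$ such that, for every histogram with $\min_zh_z\ge\alpha n$ and randomly ordered data, the laws of the algorithm's output and of $\mathcal K(G)$ are within $\varepsilon$ in total variation.*

For the square loss, let $\varphi(z)=2\bar x\bar x^\top\mathbf w_\rho$. Let $\varphi^\perp$ be its residual in $L^2(\rho)$ after least-squares regression on $(1,x)$ within each class. Define

$$V(\rho)=\mathbb E_\rho\big[(\varphi^\perp)^\top\mathbf A_\rho^{-1}\varphi^\perp\big].$$

**Theorem 4.2.** *Assume (4) and that the features are integer vectors. Let $h_n/n\to\rho$, where $\rho$ is strictly positive on $\mathcal Z$. Let $\mathcal H_n(M)$ consist of the histograms within distance $M\sqrt{n/\Gamma}$ of $h_n$ that have the same class sizes and class means as $h_n$. The outputs $\hat{\mathbf w}$ of any $S$-bit algorithms satisfy*

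$$\lim_{M\to\infty}\liminf_{n\to\infty}\ n\Gamma\max_{h\in\mathcal H_n(M)}\mathbb E_h\big[f_{h/n}(\hat{\mathbf w})-\min f_{h/n}\big]\ \ge\ V(\rho).$$

*Conversely, an $O(\log n)$-bit algorithm that is given the class sizes and class means has expected error $(V(\rho)+o(1))/(n\Gamma)$ along every sequence with $h/n\to\rho$.*

Above the threshold we use the algorithm in **Table 1**.

**TABLE 1 |** Pseudo-code of the sweep algorithm.

| Step | Action |
|---|---|
| 1 | Choose $L\ge1$. Put $b_0=\lceil n/(4(n-m))\rceil$ and $H=\lceil n/(b_0L)\rceil$. |
| 2 | Partition the indices into blocks $(l,j)$, $1\le l\le L$, $1\le j\le H$, of size at most $b_0$. Empty blocks are allowed. Set the heights $c_1,\dots,c_L$ and a histogram to zero. |
| 3 | At iteration $t$, find every $l$ such that $c_l<H$, no neighboring height is below $c_l$, and $I_t$ contains block $(l,c_l+1)$. Add these blocks to the histogram and increase these heights by one. |
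| 4 | After $T$ iterations, output the minimizer for the stored histogram if all heights equal $H$. Otherwise output $\mathbf 0$. |

**Theorem 4.3.** *The sweep algorithm uses at most $2L+(k+1)\log_2(n+1)$ bits. If $\Gamma L\ge64n$, then on every data set with both labels it recovers $h$, and hence the exact minimizer, with probability at least $1-Le^{-mT/(8n)}$. Its expected error is at most $Le^{-mT/(8n)}$.*

Three comments precede the proofs.

First, Theorem 4.1 holds for each histogram separately. It therefore allows any advance knowledge that is a function of $h$, including the class sizes and means used by SPDAM. The map $\mathcal K$ is given the same knowledge.

Second, the threshold has the right order. Suppose $mT\ge16n\ln n$ and $\Gamma\log n=o(n)$. With $L=\lceil64n/\Gamma\rceil$, the sweep algorithm uses $O(n/\Gamma)$ bits and recovers $h$ with probability $1-O(1/n)$. No function of $G$ can do so, because the laws of $G$ under adjacent histograms merge (Proposition 4.2 with $v=0$).

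Third, random sampling is essential. An algorithm that chooses its batches can count every example once in a single pass.

The lower bounds rest on the next proposition. Let $P_u$ and $\mathbb E_u$ refer to a protocol whose input is uniform among strings with $u$ ones.

**Proposition 4.1.** *Consider erasure protocols satisfying (5), with $1\le\Gamma=o(N)$. Let $u_0/N$ be bounded away from $0$ and $1$, and put*

$$\sigma^{-2}=\Gamma\Big(\frac1{u_0}+\frac1{N-u_0}\Big),\qquad\vartheta_u=\frac{u-u_0}\sigma .$$

*Suppose that a function $U$ of the transcript satisfies $\mathbb E_u(U-\vartheta_u)^2\le1+o(1)$, uniformly for bounded $\vartheta_u$. Then for each fixed $M$, uniformly for $|\vartheta_u|\le M$,*

$$\big\|\big(P_u-e^{\vartheta_uU-\vartheta_u^2/2}P_{u_0}\big)\mathbb I_{|U|\le M}\big\|_1\to0 .$$

We will construct an approximate score for the parameter $u$ and show that its second moment is at most about $\sigma^{-2}$. The statistic $U$ attains the resulting Cramér–Rao bound, which forces the score to be an affine function of $U$.

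Throughout the proof $\vartheta_u$ is bounded. Since $\sigma^2\asymp N/\Gamma$, we have $\sigma\to\infty$ and $u,N-u\asymp N$. After an arbitrarily small perturbation, every message has positive probability in every situation.

Put $\eta=\sqrt{C/(N\bar q)}$, so that $\eta=o(q)$. Choose a size uniformly from $\{0,\dots,\lceil\eta N\rceil-1\}$, and then a uniform set $J$ of coordinates of that size. Let $\mathcal J$ consist of $J$ and all $X_{tj}$ with $j\in J$. Expectations below include this extra randomness.

Fix $\mathcal J$ and a transcript $\pi$. Let $\mu_t(\xi)$ be the probability that player $t$ sends $\pi_t$ after reading $\pi_{<t}$, given $\mathcal J$ and input $\xi$. For distinct $i,j\notin J$, define $\mu_t^i$ by also conditioning on $X_{ti}=1$, and $\mu_t^{ij}$ by conditioning on $X_{ti}=X_{tj}=1$. Then $\mu_t^i$ does not depend on $\xi_i$, and $\mu_t^{ij}$ depends on neither $\xi_i$ nor $\xi_j$.

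Put $\nu_t=\prod_{s\le t}\mu_s$, define $\nu_t^i$ and $\nu_t^{ij}$ likewise, and omit $t$ when $t=R$. Each of $\nu,\nu^i,\nu^{ij}$ is a probability distribution on transcripts. Define

$$\ell_{ti}=\ln\frac{\mu_t^i}{\mu_t},\qquad b_{tij}=\ln\frac{\mu_t^{ij}\mu_t}{\mu_t^i\mu_t^j},$$

$$\psi_{tij}=e^{\ell_{ti}+\ell_{tj}}\big(e^{b_{tij}/2}-1\big)^2=\frac{\mu_t^{ij}}{\mu_t}\big(1-e^{-b_{tij}/2}\big)^2 .$$

Set $\psi_{tij}=0$ if $i$ or $j$ lies in $J$.

The likelihood of $\pi$ factors over the players. Hence the rows $(X_{ti})_i$ remain independent given $(\xi,\mathcal J,\pi)$. Under this conditional law,

$$\Pr(X_{ti}=1)=\bar qe^{\ell_{ti}},\qquad\Pr(X_{ti}=X_{tj}=1)=\bar q^2e^{\ell_{ti}+\ell_{tj}+b_{tij}}. \tag{6}$$

**Lemma 4.1.** *For large $N$ and every input $\xi$,*

$$\mathbb E_\xi\sum_{i\notin J}\sum_t\big(e^{\ell_{ti}/2}-1\big)^2\le\eta^2N,\qquad \mathbb E_\xi\sum_{i\ne j}\sum_t\psi_{tij}\le\frac{2\eta N}{\bar q}.$$

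*Proof:* List the columns of $X$ in a uniformly random order as $X^{(1)},\dots,X^{(N)}$. All mutual informations are conditional on this order. Put

$$\iota_s=I\big(X^{(s+1)};\Pi\mid X^{(1)},\dots,X^{(s)}\big).$$

The chain rule gives $\sum_s\iota_s\le C$. Independence of the columns and symmetry of the order give

$$\iota_{s+1}-\iota_s=I\big(X^{(s+1)};X^{(s+2)}\mid\Pi,X^{(1)},\dots,X^{(s)}\big)\ge0 .$$

Therefore $(N-s)\iota_s\le C$. By telescoping, the average of $\iota_{s+1}-\iota_s$ over $s<\lceil\eta N\rceil$ is at most $2C/(\eta N^2)$.

Both $\iota_s$ and $\iota_{s+1}-\iota_s$ are expected relative entropies, and both split over $t$ because the rows are independent. Apply $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ to each summand. Keep only the outcome $X_{ti}=1$ in the first case and $X_{ti}=X_{tj}=1$ in the second. By (6), these contribute $\bar q(e^{\ell_{ti}/2}-1)^2$ and $\bar q^2\psi_{tij}$. Summing over coordinates and over pairs gives the bounds $C/\bar q$ and $2C/(\eta\bar q^2)$, as claimed. ∎

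Let $\xi^i$ denote $\xi$ with coordinate $i$ flipped. For $i\notin J$, define

$$s_{ti}=\sum_{t'\le t}\ell_{t'i},\qquad a_i=\max_t|s_{ti}|,\qquad\chi_i(\xi)=\big(1-2a_i(\xi)-2a_i(\xi^i)\big)_+,\qquad r_i=\chi_i\frac{\nu^i}\nu .$$

Put $r_i=0$ for $i\in J$. Since $\nu^i/\nu=e^{s_{Ri}}$, we have $0\le r_i\le e^{-a_i}\le1$ for $i\notin J$. Let $\bar r_0$ and $\bar r_1$ be the averages of $r_i$ over the zeros and over the ones of $\xi$. The approximate score will be $\bar r_0-\bar r_1$.

**Lemma 4.2.** *For every function $F$ of the transcript,*

$$\mathbb E_u[\bar r_0F]=\mathbb E_{u+1}[\bar r_1F]. \tag{7}$$

*Moreover, $\mathbb E_u[1-\bar r_0]+\mathbb E_u[1-\bar r_1]=O(\eta)$.*

*Proof:* The product $\nu r_i=\nu^i\chi_i$ is unchanged when $\xi_i$ is flipped. Both sides of (7) average $\sum_\pi\nu r_iF$ over $\mathcal J$ and over a uniform edge of the cube between weights $u$ and $u+1$. This proves (7).

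Now fix $\xi$, $\mathcal J$ and $i\notin J$. Put $d_t=e^{\ell_{ti}/2}-1$ and $H_i=\mathbb E\sum_td_t^2$. Since $\mathbb E[(1+d_t)^2\mid\pi_{<t}]=1$, we have $\mathbb E[d_t\mid\pi_{<t}]=-\frac12\mathbb E[d_t^2\mid\pi_{<t}]$. Doob's inequality gives

$$\mathbb E\max_t\Big|\sum_{t'\le t}d_{t'}\Big|\le2\sqrt{H_i}+H_i/2 .$$

We also have

$$\min(1,a_i)\le2\max_t\Big|\sum_{t'\le t}d_{t'}\Big|+4\sum_td_t^2 .$$

This is immediate if some $|d_t|>1/2$, and otherwise follows from $|\ln(1+d)-d|\le d^2$. Thus $\mathbb E\min(1,a_i)\le4\sqrt{H_i}+5H_i$.

Average over $\mathcal J$ and put $e_i(\xi)=\mathbb E_\xi[\min(1,a_i(\xi))\mathbb I_{i\notin J}]$. Lemma 4.1 and Cauchy–Schwarz give $\sum_ie_i(\xi)\le9\eta N$ for every $\xi$.

The total variation distance between $\nu(\xi)$ and $\nu^i$ equals $\sum_\pi\nu(1-e^{s_{Ri}})_+$, which is at most $\sum_\pi\nu\min(1,a_i)$. Passing from $\nu(\xi)$ to $\nu(\xi^i)$ through $\nu^i$ yields

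$$\mathbb E_\xi\big[\min(1,a_i(\xi^i))\mathbb I_{i\notin J}\big]\le e_i(\xi)+2e_i(\xi^i).$$

For $i\notin J$ we have $1-r_i\le3\min(1,a_i(\xi))+2\min(1,a_i(\xi^i))$. Since $\Pr(i\in J)\le\eta$,

$$\mathbb E_\xi[1-r_i]\le\eta+5e_i(\xi)+4e_i(\xi^i).$$

Average this over the edges between two adjacent weights. Given either endpoint, $i$ is uniform among $\Omega(N)$ coordinates, so the average is $O(\eta)$. ∎

To bound second moments, define the matrix

$$\Theta_{ij}=r_ir_j\Big(1+\sum_t\frac{\operatorname{Cov}(X_{ti},X_{tj})}{\mathbb EX_{ti}\ \mathbb EX_{tj}}\Big).$$

The moments here are conditional on $(\xi,\mathcal J,\pi)$, and rows and columns indexed by $J$ are zero. Covariance matrices are positive semidefinite, so

$$\Theta\succeq rr^\top. \tag{8}$$

By (6), the off-diagonal entries are $r_ir_j\big(1+\sum_t(e^{b_{tij}}-1)\big)$. The added covariance terms cancel the first-order interaction between two coordinates, as the next lemma shows.

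**Lemma 4.3.** *Let $i\ne j$, and let $\mathcal Q$ consist of the four inputs with given values outside $\{i,j\}$. For an absolute constant $K$,*

$$\Big|\sum_{\xi\in\mathcal Q}(-1)^{\xi_i+\xi_j}\,\mathbb E_\xi\Theta_{ij}\Big|\le KR\sum_{\xi\in\mathcal Q}\mathbb E_\xi\sum_t\psi_{tij}.$$

*Proof:* Condition on $\mathcal J$. We may assume $i,j\notin J$. Drop the subscripts $ij$ from $b$ and $\psi$, and let $K$ change from line to line. For a transcript $\pi$, put

$$B_t=\sum_{t'\le t}\sum_{\xi'\in\mathcal Q}|b_{t'}(\xi')|,\qquad B=B_R,\qquad\Lambda(\xi)=\sum_t\sum_{\xi'\in\mathcal Q}\frac{\nu_t(\xi')}{\nu_t(\xi)}\psi_t(\xi').$$

The $t$th term of $\Lambda$ depends only on $\pi_{\le t}$. Hence, for each corner $\xi$,

$$\sum_\pi\nu(\xi)\Lambda(\xi)=\sum_{\xi'\in\mathcal Q}\sum_\pi\nu(\xi')\sum_t\psi_t(\xi').$$

It therefore suffices to prove, for each $\pi$, that

$$\Big|\sum_{\xi\in\mathcal Q}(-1)^{\xi_i+\xi_j}\nu(\xi)\Theta_{ij}(\xi)\Big|\le KR\sum_{\xi\in\mathcal Q}\nu(\xi)\Lambda(\xi). \tag{9}$$

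The quantity $\ell_{ti}+b_t=\ln(\mu_t^{ij}/\mu_t^j)$ does not depend on $\xi_j$. Consequently,

$$|s_{ti}(\xi)-s_{ti}(\xi^j)|\le B_t,\qquad|\chi_i(\xi)-\chi_i(\xi^j)|\le2B, \tag{10}$$

and the same holds with $i$ and $j$ exchanged.

Call a corner *active* if $\chi_i\chi_j>0$ there. Only active corners contribute to the left side of (9), so let $\xi$ be active. Then $a_i(\xi)$, $a_i(\xi^i)$, $a_j(\xi)$ and $a_j(\xi^j)$ are all below $1/2$. In particular $|\ell_{ti}(\xi)|,|\ell_{tj}(\xi)|\le1$, and

$$\sum_t\big(e^{b_t(\xi)/2}-1\big)^2\le e^2\sum_t\psi_t(\xi)\le e^2\Lambda(\xi). \tag{11}$$

By (10), $|s_{ti}|$ and $|s_{tj}|$ are at most $\frac12+B_t$ at every corner $\xi'$. Thus

$$\Big|\ln\frac{\nu_t^{ij}}{\nu_t(\xi')}\Big|=\Big|s_{ti}(\xi')+s_{tj}(\xi')+\sum_{t'\le t}b_{t'}(\xi')\Big|\le1+3B_t. \tag{12}$$

We claim that

$$\min(1,B)^2\le KR\,\Lambda(\xi). \tag{13}$$

If some $b_t(\xi)<-1$, this follows from (11). Otherwise $\mu_t^{ij}/\mu_t(\xi)\ge e^{-3}$ for all $t$. Let $\tau$ be the first time that $B_t>1$, with $\tau=R$ if there is none. For $t\le\tau$, (12) gives $\nu_{t-1}(\xi')/\nu_{t-1}(\xi)\ge e^{-8}$. Therefore

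$$\frac{\nu_t(\xi')}{\nu_t(\xi)}\psi_t(\xi')=\frac{\nu_{t-1}(\xi')}{\nu_{t-1}(\xi)}\,\frac{\mu_t^{ij}}{\mu_t(\xi)}\,\big(1-e^{-b_t(\xi')/2}\big)^2\ge\frac{e^{-11}}9\min\big(1,|b_t(\xi')|\big)^2 .$$

Summing these at most $4R$ terms and applying Cauchy–Schwarz proves (13).

Suppose first that $B>1$. We use $|e^b-1|\le R^{-1}+2R(e^{b/2}-1)^2$ together with (11) and (13). At every active corner this gives

$$|\Theta_{ij}(\xi)|\le2+2e^2R\Lambda(\xi)\le KR\Lambda(\xi),$$

and (9) follows.

Now suppose that $B\le1$. At each corner,

$$\nu\Theta_{ij}=\nu^{ij}\chi_i\chi_j\,e^{-\sum_tb_t}\Big(1+\sum_t(e^{b_t}-1)\Big)=\nu^{ij}\chi_i\chi_j\big(1+O(B^2)\big),$$

because the terms linear in $b_t$ cancel. On $\mathcal Q$, the factor $\nu^{ij}$ is constant, $\chi_i$ depends only on $\xi_j$, and $\chi_j$ depends only on $\xi_i$. The alternating sum of $\chi_i\chi_j$ therefore factors, and by (10) its absolute value is at most $4B^2$. So the left side of (9) is at most $K\nu^{ij}B^2$. At an active corner, (12) gives $\nu^{ij}\le e^4\nu(\xi)$, and (13) then gives (9). ∎

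With these lemmas we can prove the proposition.

*Proof of Proposition 4.1:* For $c,c'\in\{0,1\}$, let $\bar\Theta_{cc'}(u)$ be the expectation under $\mathbb E_u$ of the average of $\Theta_{ij}$ over pairs $i\ne j$ with $(\xi_i,\xi_j)=(c,c')$. Define $\bar\Theta_c(u)$ in the same way from the diagonal entries with $\xi_i=c$.

*Step 1: averaged estimates.* There are $\Omega(N^2)$ pairs of each type. By Lemma 4.1, the corresponding average of $R\sum_t\psi_{tij}$ is

$$O\Big(\frac{R\eta}{\bar qN}\Big)=O\Big(\frac\Gamma N\cdot\frac\eta q\Big)=o(\sigma^{-2}).$$

Average Lemma 4.3 over all $\mathcal Q$ whose lowest corner has weight $u-1$. This gives

$$\bar\Theta_{00}(u-1)-2\bar\Theta_{01}(u)+\bar\Theta_{11}(u+1)=o(\sigma^{-2}). \tag{14}$$

For $i\ne j$, the first inequality in (11) implies

$$|\Theta_{ij}-r_ir_j|\le e^2\sum_t\psi_{tij}+2e\Big(R\sum_t\psi_{tij}\Big)^{1/2}.$$

On the diagonal, $r_i^2e^{-\ell_{ti}}\le1$ because $|\ell_{ti}|\le2a_i$. So for $i\notin J$,

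$$\Theta_{ii}=r_i^2\Big(1+\sum_t\big(e^{-\ell_{ti}}/\bar q-1\big)\Big)\le1+Rq/\bar q+2R(1-r_i).$$

The last bound is trivial for $i\in J$. Since $R\eta=o(\Gamma)$, Lemma 4.2 now yields

$$\bar\Theta_{cc'}(u)=1+o(1),\qquad\bar\Theta_c(u)-\bar\Theta_{cc}(u)\le(1+o(1))\Gamma. \tag{15}$$

*Step 2: the second moment of the score.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a fixed $M'\ge M+1$, put

$$\omega_u=\omega(\vartheta_u/M'),\qquad D_u=\omega_{u+1}\bar r_0-\omega_{u-1}\bar r_1 .$$

Since $D_u$ is a linear form in $r$, (8) gives

$$\mathbb E_uD_u^2\le\omega_{u+1}^2\Big(\bar\Theta_{00}+\frac{\bar\Theta_0-\bar\Theta_{00}}{N-u}\Big)+\omega_{u-1}^2\Big(\bar\Theta_{11}+\frac{\bar\Theta_1-\bar\Theta_{11}}u\Big)-2\omega_{u+1}\omega_{u-1}\bar\Theta_{01},$$

with every average evaluated at $u$. Taylor's formula gives $|\omega_{u+1}\omega_{u-1}-\omega_u^2|\le K/(M'\sigma)^2$. Using (15), and enlarging the absolute constant $K$,

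$$\mathbb E_uD_u^2\le\omega_{u+1}^2\bar\Theta_{00}(u)-2\omega_u^2\bar\Theta_{01}(u)+\omega_{u-1}^2\bar\Theta_{11}(u)+\frac{\omega_u^2+K/M'^2+o(1)}{\sigma^2}.$$

Sum over the $O(M'\sigma)$ relevant values of $u$. After reindexing, the first three terms become $\omega_u^2$ times the left side of (14). Hence

$$\sigma^2\sum_u\mathbb E_uD_u^2\le\sum_u\omega_u^2+\frac{K\sigma}{M'}+o(\sigma). \tag{16}$$

*Step 3: identifying the score.* Put $W_u=U-\vartheta_u$, so that $W_u-W_{u+1}=1/\sigma$. By Lemma 4.2,

$$\sigma\sum_u\omega_u\mathbb E_u[D_uW_u]=\sum_u\omega_u\omega_{u+1}\mathbb E_u\bar r_0=\sum_u\omega_u^2+o(\sigma).$$

Combining this with (16) and $\mathbb E_uW_u^2\le1+o(1)$ gives

$$\sum_u\mathbb E_u(\sigma D_u-\omega_uW_u)^2\le K\sigma/M'+o(\sigma).$$

When $|\vartheta_u|\le M$, we have $\omega_u=1$ and $D_u=\bar r_0-\bar r_1$. Since $M'$ is arbitrary,

$$\sum_{|\vartheta_u|\le M}\mathbb E_u\big(\sigma(\bar r_0-\bar r_1)-W_u\big)^2=o(\sigma). \tag{17}$$

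*Step 4: integrating the score.* For a function $F$ of the transcript with $|F|\le1$, put

$$F_u=F\,\mathbb I_{|U|\le M}\,e^{-\vartheta_uU+\vartheta_u^2/2}.$$

For $|\vartheta_u|\le M$, these functions are uniformly bounded and $F_{u+1}=F_u(1-W_u/\sigma)+O(\sigma^{-2})$. By Lemma 4.2,

$$\mathbb E_{u+1}[\bar r_1F_{u+1}]-\mathbb E_u[\bar r_1F_u]=\mathbb E_u\big[(\bar r_0-\bar r_1-W_u/\sigma)F_u\big]+o(1/\sigma).$$

By (17) and Cauchy–Schwarz, the absolute values of these $O(\sigma)$ increments sum to $o(1)$. Removing the factor $\bar r_1$ at the two endpoints costs $o(1)$. Thus $\mathbb E_uF_u=\mathbb E_{u_0}F_{u_0}+o(1)$, uniformly in $F$. The exponential factor is bounded above and below on $\{|U|\le M\}$, so the proposition follows. ∎

We now return to algorithms. Let $Q_h$ be the law of the pair (final state, $G$). On the hyperplane $\{v:\sum_zv_z=0\}$, use the inner product $\langle v,v'\rangle_\rho=\sum_zv_zv'_z/\rho_z$.

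**Proposition 4.2.** *Assume (4). Let $h/n\to\rho$ with $\rho$ strictly positive, and let $h'$ be histograms with $(h'-h)/\sqrt{n/\Gamma}\to v$. With $\Delta$ centered at $h$, for every fixed $M$,*

$$\big\|\big(Q_{h'}-e^{\langle v,\Delta\rangle_\rho-\|v\|_\rho^2/2}Q_h\big)\mathbb I_{\|\Delta\|\le M}\big\|_1\to0. \tag{18}$$

*Under $Q_h$, the vector $\Delta$ converges in law to a standard Gaussian for this inner product.*

*Proof:* Suppose first that $h$ and $h'$ differ only at two values $z,z'$. Condition on the positions and values of all other examples, which have the same law under both histograms. Encode $z$ by one and $z'$ by zero. Apply Proposition 3.1 with $N=h_z+h_{z'}$, and put

$$u_0=h_z,\qquad U=\frac{\sigma n}{n-m}\Big(\frac{G_z}{h_z}-\frac{G_{z'}}{h_{z'}}\Big).$$

By (3), on any input of weight $u$ with $\vartheta_u$ bounded, $U$ has mean $\vartheta_u$ and variance at most $1+o(1)$. Since $U$ is polynomially bounded, the error in Proposition 3.1 changes these moments by $o(1)$.

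Proposition 4.1 therefore applies. It holds for arbitrary sequences of protocols, so its conclusion is uniform in our conditioning. On $\{\|\Delta\|\le M\}$, the statistic $U$ is bounded, and substitution with $u=h'_z$ gives

$$\vartheta_uU-\tfrac12\vartheta_u^2=\langle v,\Delta\rangle_\rho-\tfrac12\|v\|_\rho^2+o(1).$$

Discarding the earlier messages and averaging over the conditioning cannot increase the $\ell_1$ norm. This proves (18) in the special case.

In general, pass from $h$ to $h'$ in at most $k-1$ such moves, with limiting directions $v^{(1)},v^{(2)},\dots$. At move $l$, the recentered statistic is $\Delta-\sum_{l'<l}v^{(l')}+o(1)$. The exponential factors are bounded on $\{\|\Delta\|\le M\}$, and their exponents add up to the one in (18).

Finally, (3) shows that $\Delta$ is tight under both $Q_h$ and $Q_{h'}$. Take total masses in (18), let $n\to\infty$ along a subsequence, and then let $M\to\infty$. Every weak limit $\Delta_\infty$ under $Q_h$ satisfies $\mathbb Ee^{\langle v,\Delta_\infty\rangle_\rho}=e^{\|v\|_\rho^2/2}$. Every $v$ in the hyperplane can occur, because $n/\Gamma\to\infty$. Hence $\Delta_\infty$ is standard Gaussian. ∎

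*Proof of Theorem 4.1:* Consider the grid of histograms whose first $k-1$ entries are multiples of $\lceil\sqrt{n/\Gamma}\rceil$. Given $G$, the map $\mathcal K$ selects a grid histogram $\hat h$ nearest to $nG/(mT)$. It draws a final state from $Q_{\hat h}(\cdot\mid G)$, defined arbitrarily on null events, and applies the algorithm's output rule.

If the theorem were false, this map would have error above $\varepsilon$ along a sequence of algorithms and histograms $h$ satisfying (4). Pass to a subsequence with $h/n\to\rho$, and fix $M$. By (3), $Q_h(\|\Delta\|>M)\le2/M^2$.

On $\{\|\Delta\|\le M\}$, the estimate $\hat h$ takes a bounded number of values $h'$, each within $O(\sqrt{n/\Gamma})$ of $h$. Along a further subsequence, (18) applies to all of them. So on this event $Q_h$ is within $o(1)$ in $\ell_1$ of $Q_{h'}$ multiplied by a positive function of $G$. That multiplication does not change conditional laws given $G$.

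For any two finite measures on pairs, the triangle inequality gives

$$\sum_gP(g)\,\|P(\cdot\mid g)-P'(\cdot\mid g)\|_1\le2\|P-P'\|_1 .$$

Apply this for each $h'$ and add the results. The simulation error is at most $2/M^2+o(1)$, a contradiction for large $M$. ∎

*Proof of Theorem 4.2:* We use the following case of the local asymptotic minimax theorem [17, Theorem 3.11.5]. Let $v$ range over a finite-dimensional inner product space. Suppose that, under $P_{n,0}$,

$$\ln\frac{dP_{n,v}}{dP_{n,0}}=\langle v,\Delta_n\rangle-\tfrac12\|v\|^2+o_P(1),$$

where $\Delta_n$ converges in law to a standard Gaussian $\mathsf Z$. Suppose also that $c_n(\kappa_n(v)-\kappa_n(0))\to\dot\kappa v$ for a linear map $\dot\kappa$. Then all estimators $\hat\kappa_n$ and every positive semidefinite quadratic form $\mathcal L$ satisfy

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{v\in F}\ \mathbb E_{n,v}\,\mathcal L\big(c_n(\hat\kappa_n-\kappa_n(v))\big)\ge\mathbb E\mathcal L(\dot\kappa\mathsf Z).$$

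Let $\mathcal V$ be the space of vectors $v$ with $\sum v_z=0$ and $\sum v_zx=0$ within each class. These equations have integer coefficients, so their integer solutions span $\mathcal V$. For each $v\in\mathcal V$ we can therefore choose histograms

$$h_n(v)=h_n+\sqrt{n/\Gamma}\,v+O(1)$$

with the class sizes and means of $h_n$, taking $h_n(0)=h_n$. Proposition 4.2 gives the required expansion for $P_{n,v}=Q_{h_n(v)}$, where $\Delta_n$ is the projection of $\Delta$ onto $\mathcal V$.

Take $c_n=\sqrt{n\Gamma}$ and $\kappa_n(v)=\mathbf w_{h_n(v)/n}$. Along $\mathcal V$, the quantities $\bar x$ and $\mathbf b$ are constant. Differentiating (1) gives

$$\dot\kappa v=-\mathbf A_\rho^{-1}\sum_zv_z\varphi(z).$$

The map $v\mapsto v/\rho$ is an isometry from $\mathcal V$ onto the orthogonal complement in $L^2(\rho)$ of the functions that are affine on each class. Hence $\dot\kappa\mathsf Z$ has covariance $\mathbf A_\rho^{-1}\mathbb E_\rho[\varphi^\perp(\varphi^\perp)^\top]\mathbf A_\rho^{-1}$. With $\mathcal L(\mathbf w)=\mathbf w^\top\mathbf A_\rho\mathbf w$, we get $\mathbb E\mathcal L(\dot\kappa\mathsf Z)=V(\rho)$. The lower bound follows from (2) and $\mathbf A_{h_n(v)/n}\to\mathbf A_\rho$.

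For the converse, store $G$ and put $\hat\rho=G/(mT)$. The class sizes and means determine the affine space $h/n+\mathcal V$. Let $\tilde\rho$ be the projection of $\hat\rho$ onto this space in the norm $\|\cdot\|_{\hat\rho}$, and output $\mathbf w_{\tilde\rho}$. If $\hat\rho$ or $\tilde\rho$ has a nonpositive entry, output $\mathbf 0$.

By Proposition 4.2 and the delta method, $c_n(\hat{\mathbf w}-\mathbf w_{h/n})$ converges in law to $\dot\kappa\mathsf Z$. Its norm is at most a constant times $\|\Delta\|$. This follows from smoothness when $\hat\rho$ is near $\rho$, and from $\|\hat{\mathbf w}\|\le\sqrt{2/\lambda}$ otherwise. By (3), the second moment of $\Delta$ converges to that of its weak limit, so $\|\Delta\|^2$ is uniformly integrable. The scaled expected error therefore tends to $V(\rho)$. ∎

*Proof of Theorem 4.3:* Neighboring heights always differ by at most one. There are thus at most $(H+1)3^{L-1}$ height profiles and $(n+1)^k$ stored histograms, which gives the memory bound.

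Each block lies in a batch with probability at least $m/(2n)$. This is clear if $b_0=1$. Otherwise $b_0\le n/(2(n-m))$, and a union bound gives probability at least $1/2$.

Let the algorithm run indefinitely, and let $\tau(l,j)$ be the time at which it counts block $(l,j)$, with $\tau(l,0)=0$. Then $\tau(l,j)$ is the first time after $\max_{|l'-l|\le1}\tau(l',j-1)$ at which the batch contains that block. Tracing back a maximizing index shows that $\tau(l,H)$ is the time needed to collect, in order, the blocks of some path $(l_1,1),\dots,(l_H,H)$ with $|l_{j+1}-l_j|\le1$.

There are at most $L3^{H-1}$ such paths. Along a fixed path, the waiting times are independent geometric variables. The probability of not finishing by time $T$ is therefore at most

$$L3^{H-1}\Pr\Big(\mathrm{Bin}\big(T,\tfrac m{2n}\big)\le H-1\Big)\le L\,6^{H-1}e^{-mT/(4n)},$$

by Markov's inequality applied to $2^{-\mathrm{Bin}}$. Since $H-1\le4(n-m)/L\le mT/(16n)$ and $\ln6<2$, this is at most $Le^{-mT/(8n)}$. On success every example is counted exactly once. On failure the error is at most $f_{h/n}(\mathbf 0)=1$. ∎

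## 5. EXAMPLES

This section evaluates the theorems in two cases. No numerical experiments were run.

### 5.1. A One-Dimensional AUC Problem

Let the classes have equal probability. Put all negative examples at $0$, and let the positive examples be uniform on $\{0,1,2\}$. Then $\mathbf A_\rho=5/3+\lambda/2$ and $\mathbf w_\rho=1/\mathbf A_\rho$. The residual $\varphi^\perp$ equals $2\mathbf w_\rho((x-1)^2-2/3)$ on the positive class and zero on the negative class. Thus

$$V(\rho)=\frac4{9(5/3+\lambda/2)^3}.$$

For the batch size $m=n/10$ used in [1], we have $\Gamma=T/9$. Whenever $T\ge9$ and $T(S+\log n)=o(n)$, the local minimax error with known class sizes and means is

$$\frac{4+o(1)}{(5/3+\lambda/2)^3\,nT}.$$

For fixed $\lambda$ and bounded data, the contraction factor stated for SPDAM in [1] is $1-\Theta(m/n)$. At that rate, $O(\log n)$ epochs give error $O(n^{-2})$. To compare, let $m\le n/2$ and $T=\lceil c(n/m)\ln n\rceil$ for a constant $c\ge24$. By Theorem 4.2, expected error $O(n^{-2})$ on all data sets over this alphabet requires $\Omega(n/\log n)$ bits. By Theorem 4.3, $O(n/\log n)$ bits suffice. For this task, the $n$ dual variables of SPDAM can be replaced by $\Theta(n/\log n)$ bits and no fewer.

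### 5.2. Symmetric Functions of Bits

Let $k=2$ and assume (4). Consider deciding between two equally likely Hamming weights $u$ and $u+D$, with $u/n$ bounded away from $0$ and $1$. Put $\sigma^2=u(n-u)/(n\Gamma)$ and suppose $0<D=O(\sigma)$. By Proposition 4.2, the optimal success probability is at most

$$\Phi\big(D/(2\sigma)\big)+o(1),$$

where $\Phi$ is the standard normal distribution function. Thresholding one counter attains this value.

For $D=1$ the value tends to $1/2$. With $m=1$ and $T\ge n$, bounded-error computation of XOR or Majority therefore needs $T(S+\log n)=\Omega(n^2)$. This recovers the quadratic bounds of Dinur [9] as the case $v=0$ of the expansion (18).

## 6. CONCLUSION

For randomly ordered data over a fixed alphabet, with frequencies bounded away from zero, pooled counts are asymptotically sufficient for every random-batch algorithm in regime (4). For integer features this determines the local minimax error of square-loss AUC optimization, including its constant, under the advance knowledge that SPDAM assumes. For runs of at least $16\ln n$ epochs, the sweep algorithm shows that the memory threshold is correct up to a constant factor.

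Two questions remain open. Our constants depend on the alphabet, and we do not know how fast it may grow with $n$ or what the right statement is for continuous features. We also do not know the optimal error inside the transition, where $\Gamma S/n$ is a small positive constant.

## REFERENCES

1. Natole M Jr, Ying Y, Lyu S. Stochastic AUC optimization algorithms with linear convergence. *Front Appl Math Stat.* (2019) 5:30.
2. Ying Y, Wen L, Lyu S. Stochastic online AUC maximization. In: *Neural Information Processing Systems* (2016).
3. Zhang Y, Xiao L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. In: *International Conference on Machine Learning* (2015).
4. Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. In: *Neural Information Processing Systems* (2016).
5. Arjevani Y. Limitations on variance-reduction and acceleration schemes for finite sum optimization. *arXiv:1706.01686* (2017).
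6. Arjevani Y, Daniely A, Jegelka S, Lin H. On the complexity of minimizing convex finite sums without using the indices of the individual functions. *arXiv:2002.03273* (2020).
7. Menart M, Nikolov A, Shamir O. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. *arXiv:2607.24827* (2026).
8. Raz R, Zhan W. The random-query model and the memory-bounded coupon collector. In: *Innovations in Theoretical Computer Science* (2020).
9. Dinur I. Time-space lower bounds for bounded-error computation in the random-query model. *ECCC* TR23-084 (2023).
10. Chakrabarti A, Regev O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J Comput.* (2012) 41:1299–317.
11. Hadar U, Liu J, Polyanskiy Y, Shayevitz O. Communication complexity of estimating correlations. In: *Symposium on Theory of Computing* (2019).
12. Woodruff DP, Zhang Q. Tight bounds for distributed functional monitoring. In: *Symposium on Theory of Computing* (2012).
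13. Sawettamalya P, Yu H. Gap-majority lemmas in communication complexity. *arXiv:2607.07396* (2026).
14. Montanari A. Estimating random variables from random sparse observations. *Eur Trans Telecommun.* (2008) 19:385–403.
15. Raghavendra P, Tan N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *Symposium on Discrete Algorithms* (2012).
16. Le Cam L, Yang GL. *Asymptotics in Statistics: Some Basic Concepts.* 2nd ed. Springer (2000).
17. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer (1996).
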